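# Which Wirings Guarantee That the "Brain-State-in-a-Box" Model Has a Category?

Claude

*Autonomous unpublished manuscript*

Golden (1986) analyzed the symmetric Brain-State-in-a-Box (BSB) model by means of an energy function, whose minima supply the model with categories. This paper determines which wirings, symmetric or not, guarantee that a category exists. Let each neuron of a wiring be copied any number of times, and let the copies have arbitrary biases and nonnegative self-connections. All of the resulting networks have an equilibrium corner if and only if every strongly connected component of the wiring can be assembled, by repeated use of one rank-one operation, from matrices that are symmetric up to positive row scaling or nonnegative up to sign changes of the neurons. A second theorem concerns the model without copies. It has a stable equilibrium for all biases and saturation limits, almost all self-connections, and small step sizes if and only if the wiring matrix keeps a real rightmost eigenvalue under every real diagonal perturbation. Both theorems concern the existence of equilibria, not the convergence of all trajectories.

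## THE BSB MODEL AND ITS WIRING

The BSB model (Anderson, Silverstein, Ritz, & Jones, 1977) uses feedback to turn an analog stimulus into a digital response. With a bias vector $b$ included, one iteration is

$$x\;\longmapsto\; S\big(x+\gamma(Wx+b)\big), \tag{1}$$

where $\gamma>0$ and $S$ truncates coordinate $i$ to $[-F_i,F_i]$, with $F_i>0$. Call $(Wx+b)_i$ the *drive* on neuron $i$. A state is an equilibrium when the drive on each unsaturated neuron is zero and the drive on each saturated neuron is zero or points outward. The equilibrium corners of the box are the model's digital categories.

For symmetric positive semidefinite $W$ and $b=0$, Golden (1986) showed that the energy $-\frac12x^TWx$ decreases along trajectories and attains its minimum at a corner. That corner is therefore a category. Neither biological synapses nor weights trained by error correction need be symmetric, however, and an asymmetric network may have no category at all. The problem considered here is to find every pattern of connections that excludes this failure.

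A *wiring* is a real $N\times N$ matrix $A$ with zero diagonal. Its graph has an edge $j\to i$ when $a_{ij}\ne0$. The *components* of $A$ are its principal submatrices on the strongly connected components of this graph, and $A$ is *irreducible* if there is only one. A wiring is

- *symmetrizable* if $w_ia_{ij}=w_ja_{ji}$ for all $i,j$, for some positive numbers $w_i$;
- *balanced* if $\sigma_i\sigma_ja_{ij}\ge0$ for all $i,j$, for some signs $\sigma_i=\pm1$.

A wiring of either kind is called *basic*.

Let $B$ and $C$ be wirings on $P\cup\{*\}$ and $Q\cup\{*\}$, where $P$ and $Q$ are disjoint and nonempty. Their *splice* is the wiring on $P\cup Q$ given by

$$A=\begin{pmatrix}B_{PP}&B_{P*}C_{*Q}\\ C_{Q*}B_{*P}&C_{QQ}\end{pmatrix}. \tag{2}$$

Thus the group $Q$ takes the place of one neuron of $B$. It receives that neuron's input and supplies that neuron's output. A wiring is *composite* if it belongs to the smallest class that contains the basic wirings and is closed under splicing. For example,

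$$\begin{pmatrix}0&-1&1&1\\-1&0&1&1\\1&1&0&2\\1&1&1&0\end{pmatrix} \tag{3}$$

is the splice of a symmetric triangle and a nonnegative triangle. It is neither symmetrizable nor balanced.

Finally, a *replica network* of $A$ is a system (1) with a common limit $F$ and with one or more neurons of each of $N$ types. The weight from a neuron of type $j$ to a different neuron of type $i$ is $a_{ij}$. The biases are arbitrary, and the self-connections are arbitrary nonnegative numbers. The main theorem states that every replica network of $A$ has an equilibrium corner exactly when every component of $A$ is composite.

## EARLIER ANALYSES

Two arguments are known to produce stable states without restricting the strength of the connections. The first uses an energy function and requires symmetry (Hopfield, 1982; Cohen & Grossberg, 1983; Golden, 1986). The second uses an order preserved by the dynamics and requires balance (Tarski, 1955; Hirsch, 1989). Other results on the asymmetric BSB model assume that the self-connections dominate the remaining weights (Greenberg, 1988; Hui & Żak, 1992). There are also criteria that use only the signs of the cycles in the graph (Sontag, 2006; Richard, 2010), but these cannot detect symmetry. I know of no earlier necessary and sufficient condition for general real weights.

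The closest existence results belong to game theory. Kukushkin (1998) studied fixed points of decreasing reactions to sums along a directed graph. Kukushkin (2005) and Dubey, Haimanko, and Zapechelnyuk (2006) constructed potential functions for discontinuous monotone reactions with reciprocal interactions. Their potential and Tarski's theorem are the starting points of Lemma 5 below.

The linear condition through which the proof passes is a form of the Le Chatelier principle, which is known for symmetric systems and for systems with nonnegative interactions (Samuelson, 1960). Its connection with the signs of minors is classical (Carlson, 1967). Decompositions like (2) were studied for graphs by Cunningham (1982) and for principal minors by Loewy (1986). Al Ahmadieh and Vinzant (2022) use factorizations of cofactors, together with identity (8) below, to study determinantal representations. Lemma 4 applies these tools to the question of where a cofactor can change sign.

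## POSITIVE FEEDBACK

Give neuron $i$ a linear gain $t_i\ge0$, put $T=\operatorname{diag}(t)$, and define

$$p(t)=\det(I-TA),\qquad G(t)=A(I-TA)^{-1}.$$

For small gains, $G=A+ATA+ATATA+\cdots$. Thus $G_{ij}$ is the total effect of neuron $j$ on the input to neuron $i$. Where necessary, a subscript or superscript identifies the wiring, and $p_Q$ denotes the polynomial of the submatrix on $Q$.

Let $\Omega=\Omega(A)$ be the set of $t\ge0$ such that $p>0$ on the whole box $0\le t'\le t$. Since $p$ is affine in each variable, it suffices to check the vertices of this box. Hence $t\in\Omega$ exactly when all principal minors of $I-TA$ are positive. The set $\Omega^\circ$ of points of $\Omega$ with all gains positive is open and dense in $\Omega$. It is also connected, because each of its points can be scaled into a small cube at the origin.

The formulas for a rank-one change of a matrix give

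$$p(t+\delta e_k)=p\,(1-\delta G_{kk}),\qquad G_{ij}(t+\delta e_k)=G_{ij}+\lambda G_{ik}G_{kj},\qquad \lambda=\frac{\delta}{1-\delta G_{kk}}, \tag{4}$$

where the right sides are evaluated at $t$. In particular,

$$\partial_k\log p=-G_{kk},\qquad \partial_kG_{ij}=G_{ik}G_{kj}. \tag{5}$$

Within $\Omega$, the sign of $G_{kk}$ does not depend on $t_k$. Any two points of $\Omega$ are joined in $\Omega$ by steps of the form (4), passing through $G(0)=A$. Each step preserves the relations $w_iG_{ij}=w_jG_{ji}$. It also acts on a block $G_{U,U^c}$ by row operations or by column operations. Consequently, symmetrizability and the ranks of these blocks are the same for all $G(t)$ with $t\in\Omega$.

*Definition of positive feedback.* A wiring has *positive feedback* if $G_{kk}(t)\ge0$ for all $k$ and all $t\in\Omega$.

Equivalently, $p$ is nonincreasing in each variable on $\Omega$. Principal submatrices inherit this property, since the other gains may be set to zero.

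**LEMMA 1.** *Suppose that $A$ has positive feedback and $t\in\Omega$.*

*(a) If $\delta\ge0$ and $p(t+\delta e_k)>0$, then $t+\delta e_k\in\Omega$. In particular, every $\lambda\ge0$ in (4) is attained within $\Omega$.*

*(b) $G_{ij}G_{ji}\ge0$ for all $i,j$.*

*(c) If $i,j,k$ are distinct and $G_{ik}G_{ij}G_{jk}<0$ at $t$, then $G_{ik}$ takes both signs on $\Omega^\circ$.*

*Proof.* On $\Omega$, monotonicity shows that every principal minor of $I-TA$ is at least $p$. On the segment from $t$ to $t+\delta e_k$, the affine function $p$ has a positive lower bound. There is therefore no first point on the segment at which a principal minor vanishes. Since $G_{kk}\ge0$, the resulting values of $\lambda$ fill $[0,\infty)$. This proves (a).

Now raise $t_j$. The inequality $G_{ii}+\lambda G_{ij}G_{ji}\ge0$ for all $\lambda\ge0$ gives (b). Under the hypothesis of (c), $G_{ik}+\lambda G_{ij}G_{jk}$ changes sign as $\lambda$ grows, and both signs occur in $\Omega^\circ$ by density. Q.E.D.

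For the splice (2), define

$$\alpha(t_P)=G^B_{**}(t_P,0),\qquad \beta(t_Q)=G^C_{**}(t_Q,0)=C_{*Q}(I-T_QC_{QQ})^{-1}T_QC_{Q*}.$$

Taking Schur complements gives, wherever the terms are defined,

$$p_A(t)=p_Q(t_Q)\,p_B\big(t_P,\beta(t_Q)\big)=p_P(t_P)\,p_Q(t_Q)\,(1-\alpha\beta). \tag{6}$$

By (5),

$$G^A_{kk}(t)=G^B_{kk}\big(t_P,\beta(t_Q)\big)\qquad(k\in P). \tag{7}$$

**LEMMA 2.** *(a) If $C$ has positive feedback, then $t\in\Omega(A)$ if and only if $t_Q\in\Omega(C_{QQ})$ and $(t_P,\beta(t_Q))\in\Omega(B)$.*

*(b) Every composite wiring has positive feedback.*

*Proof.* By (5) and Lemma 1(b), $\beta$ is nondecreasing on $\Omega(C_{QQ})$, and $\beta(0)=0$. It therefore maps the box below $t_Q$ onto $[0,\beta(t_Q)]$. Part (a) follows from (6).

For symmetrizable $A$ we have $\partial_jG_{kk}=G_{kj}G_{jk}\ge0$ and $G_{kk}(0)=0$. For balanced $A$, the inequalities $\sigma_i\sigma_jG_{ij}\ge0$ are preserved by (4) when gains are raised within $\Omega$. Thus basic wirings have positive feedback. If $B$ and $C$ have it, then (a) and (7) give $G^A_{kk}\ge0$ for $k\in P$. The argument for $k\in Q$ is the same. Q.E.D.

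A *split* of an irreducible wiring is a partition $P\cup Q$ of its neurons, with $|P|,|Q|\ge2$, such that $A_{PQ}$ and $A_{QP}$ both have rank one.

**LEMMA 3.** *An irreducible wiring that has positive feedback and a split is the splice of two smaller irreducible wirings with positive feedback.*

*Proof.* Factor the two blocks as in (2). Replacing the excursions of a path into $Q$ by visits to $*$ shows that $B$ is irreducible. The same holds for $C$.

Choose a shortest directed cycle of $C$ through $*$. Let $Z\subset Q$ be the set of its other neurons, and let $c\ne0$ be the product of its weights. By minimality, no other cycle through $*$ lies in $Z\cup\{*\}$. Expanding $p_C=p_Q(1-t_*\beta)$ in cycles gives

$$\beta(t_Q)=\frac{c\prod_{i\in Z}t_i}{p_Q(t_Q)}\qquad\text{for $t_Q$ supported on $Z$.}$$

Changing the signs of both $B_{P*}$ and $C_{*Q}$ leaves $A$ unchanged, so we may assume $c>0$.

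Let $\Omega_Z$ be the set of points of $\Omega(A_{QQ})$ supported on $Z$. On $\Omega_Z$ the function $\beta$ is nondecreasing, because $p_Q$ is nonincreasing. It is unbounded, as is seen by starting with positive gains on $Z$ and raising one of them as far as Lemma 1(a) permits. It thus takes every value in $[0,\infty)$.

Given $(t_P,t_*)\in\Omega(B)$, choose $t_Q\in\Omega_Z$ with $\beta(t_Q)=t_*$. Then $(t_P,t_Q)\in\Omega(A)$ by (6), and (7) gives $G^B_{kk}\ge0$ for $k\in P$.

For $k=*$ it suffices to show that $\alpha(t_P)\ge0$. If not, then

$$p_A(t_P,t_Q)=p_Pp_Q(1+|\alpha|\beta)>0\qquad\text{for all }t_Q\in\Omega_Z.$$

Starting at $(t_P,0)$ and raising one gain at a time, Lemma 1(a) puts all these points in $\Omega(A)$. Monotonicity then gives $p_A(t_P,t_Q)\le p_A(0,t_Q)=p_Q$, which is false for large $\beta$. So $B$ has positive feedback.

The cycle formula also applies to $\alpha$. Since $\alpha\ge0$, a shortest cycle of $B$ through $*$ has positive product. The argument can therefore be repeated, with $B$ and $C$ exchanged and with no further change of sign. Q.E.D.

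**LEMMA 4.** *An irreducible wiring that has positive feedback and no split is basic.*

*Proof.* For $i\ne j$, put $n_{ij}=pG_{ij}$. By (4), this polynomial is affine in each variable and does not involve $t_i$ or $t_j$. It is nonzero, because a shortest path from $j$ to $i$ contributes a monomial to the series for $G_{ij}$ that no other walk contributes. Fix $t^0\in\Omega^\circ$ such that all off-diagonal entries of $H=G(t^0)$ are nonzero. By Lemma 1(b), $H_{ij}$ and $H_{ji}$ have the same sign.

Suppose first that no off-diagonal entry of $G$ takes both signs on $\Omega^\circ$. By Lemma 1(c), every triangle of $H$ has positive product. Put $\sigma_1=1$ and $\sigma_i=\operatorname{sign}H_{1i}$ for $i\ne1$. Then $\sigma_i\sigma_jG_{ij}\ge0$ on $\Omega^\circ$. Letting $t\to0$ shows that $A$ is balanced.

Suppose now that $G_{ij}$ takes both signs. Some irreducible real factor $h$ of $n_{ij}$ then takes both signs on $\Omega^\circ$. Let $K$ be the set of indices of the variables occurring in $h$. It is nonempty and contains neither $i$ nor $j$.

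*Step 1: If $h$ does not divide a polynomial $q$, then $hq$ is negative somewhere on $\Omega^\circ$.* The common zeros of coprime polynomials form an algebraic set of codimension at least two. Removing it leaves $\Omega^\circ$ connected. If $hq\ge0$, then $h+q$ has no zeros on the remaining set and has the sign of $h$ wherever $h\ne0$. This is impossible, since $h$ takes both signs.

*Step 2: The factor $h$ partitions the neurons outside $K$.* No $n_{ab}$ is divisible by $h^2$, and $n_{ab}n_{ba}\ge0$ on $\Omega^\circ$. By Step 1, $h$ divides $n_{ab}$ if and only if it divides $n_{ba}$. For distinct $a,b,c$, Eq. (5) gives

$$p\,\partial_cn_{ab}-n_{ab}\,\partial_cp=n_{ac}n_{cb}. \tag{8}$$

If $c\notin K$ and $h$ divides $n_{ab}$, then $h$ divides the left side, and hence divides $n_{ac}$ or $n_{cb}$. The relation "$a=b$ or $h$ does not divide $n_{ab}$" is therefore an equivalence relation on $K^c$. Let $U$ be the class of $i$, and put $V=K^c\setminus U$. Then $j\in V$.

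*Step 3: $U=\{i\}$ and $V=\{j\}$.* Suppose that one of $a,b$ lies in $U$ and the other in $V$. Since $n_{ab}$ is affine in each variable, $n_{ab}/h$ involves no variable indexed by $K$. For $k\in K$, the logarithmic derivative of $G_{ab}$ with respect to $t_k$ is thus that of $h/p$. Denote its value at $t^0$ by $\phi_k$. By (5),

$$H_{ak}H_{kb}=\phi_kH_{ab}, \tag{9}$$

where $\phi_k$ is nonzero and does not depend on the ordered pair $(a,b)$.

Take $a\in U$ in (9). On the rows $U$, every column indexed by $K$ is proportional to every column indexed by $V$. So $H_{U,U^c}$ has rank one. Taking $b\in U$ shows that $H_{U^c,U}$ has rank one. The corresponding blocks of $A$ have the same ranks. Since $|U^c|\ge2$ and there is no split, $|U|=1$. The same argument gives $|V|=1$.

Thus $K$ consists of all neurons other than $i$ and $j$. Comparing (9) for $(i,j)$ and $(j,i)$ gives

$$H_{ij}H_{jk}H_{ki}=H_{ji}H_{kj}H_{ik}\qquad(k\ne i,j). \tag{10}$$

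*Step 4: Every triangle through $i$ satisfies (10).* Fix $k\ne i,j$. The polynomials $n_{ik}$ and $n_{jk}$ do not involve $t_k$, whereas $h$ does. Hence $h$ divides $n_{ik}n_{ij}n_{jk}$ exactly once, and this product is negative somewhere by Step 1. By Lemma 1(c), $G_{ik}$ takes both signs. Steps 1–3 now apply to the pair $(i,k)$ and give (10) for every triangle containing $i$ and $k$.

Put $w_i=1$ and $w_k=H_{ik}/H_{ki}>0$ for $k\ne i$. The triangle identities give $w_kH_{kl}=w_lH_{lk}$ for all $k,l$. Thus $H$ is symmetrizable, and so is $A$. Q.E.D.

**Decomposition Theorem.** *A wiring has positive feedback if and only if all of its components are composite.*

*Proof.* The polynomial $p$ is the product of the polynomials of the components, and $\Omega$ is the product of their sets of gains. It therefore suffices to consider one component. Lemma 2 gives one direction. Lemmas 3 and 4 give the other by induction on $N$. Q.E.D.

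## A SUBSTITUTE FOR THE ENERGY FUNCTION

Equilibria of a composite wiring will be constructed one piece at a time. In a symmetric piece an energy is minimized, and in a nonnegative piece the greatest fixed point is taken. With either choice, the piece acts on the rest of the network as a single neuron with a nondecreasing response.

A *response* is a bounded nondecreasing function $g:\mathbb R\to\mathbb R$ with finitely many affine pieces. Jumps are allowed. Let $\Gamma(g)$ be the closure of the set of triples $(s,g(s),g'(s))$ for which $s$ is not a breakpoint. At a jump, $\Gamma(g)$ records only the two one-sided values, each with its slope.

*Definition of the echo property.* A wiring has the *echo property* if, for each neuron $o$ and all responses $g_i$ ($i\ne o$), there is a response $g$, called an *echo at $o$*, as follows. For every $(s,y,\tau)\in\Gamma(g)$ there are $x\in\mathbb R^N$ and $t\in\Omega$ such that

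$$x_o=s,\quad t_o=0,\quad (Ax)_o=y,\quad G_{oo}(t)=\tau,\quad \big((Ax)_i,x_i,t_i\big)\in\Gamma(g_i)\ \ (i\ne o). \tag{11}$$

**LEMMA 5.** *Every basic wiring has the echo property.*

*Proof.* Let $\Lambda$ and $\Lambda'$ be diagonal, with $\Lambda_{ii}\Lambda'_{ii}>0$ for all $i$. Replacing $A$ by $\Lambda A\Lambda'$ only rescales inputs, outputs, and gains, and it keeps responses nondecreasing. We may therefore assume that $A$ is symmetric or nonnegative.

Take each $g_i$ to be right-continuous. Let $M$ be $A$ with neuron $o$ deleted, and let $c$ be the column of weights from $o$. Introduce an auxiliary bias $b$ and consider

$$x_i=g_i(z_i)\quad(i\ne o),\qquad z=Mx+sc+b. \tag{12}$$

Call a solution *regular* if no $z_i$ is a breakpoint and $I-TM$ is nonsingular, where $t_i=g_i'(z_i)$.

The map $z\mapsto z-M(g_i(z_i))_i$ is affine on each of finitely many cells, which are products of open intervals and breakpoints. Irregular solutions lie in cells whose images have lower dimension. These images are contained in finitely many hyperplanes. Choose $b$ outside those hyperplanes. Then, except for finitely many $s$, all solutions of (12) are regular. Each cell contributes at most one branch of regular solutions, which is affine in $s$ on an interval. Along a branch, the input $y$ to neuron $o$ has slope $G_{oo}(t)$, where $t_o=0$.

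We select a solution $x(s)$ so that $y(s)$ is nondecreasing and $t\in\Omega$ whenever the solution is regular.

*Case 1: $A$ is symmetric.* Let $\psi_i$ be the convex conjugate of a primitive of $g_i$. It is continuous and piecewise quadratic on $[\inf g_i,\sup g_i]$. The minimizers of $\psi_i(\xi)-\zeta\xi$ form the interval $[g_i(\zeta-),g_i(\zeta)]$. Let $x(s)$ be the lexicographically greatest minimizer, over $\prod_i[\inf g_i,\sup g_i]$, of

$$E_s(x)=-\tfrac12x^TMx-(sc+b)^Tx+\sum_i\psi_i(x_i).$$

Because $M$ has zero diagonal, varying one coordinate shows that $x(s)$ solves (12). Adding the minimality inequalities for $s$ and $s'$ gives

$$(s-s')\,c^T\big(x(s)-x(s')\big)\ge0.$$

By symmetry $y=c^Tx$, so $y$ is nondecreasing.

At a regular solution, let $J=\{i:t_i>0\}$. The Hessian of $E_s$ in these coordinates is $T_J^{-1}-M_{JJ}$. It is positive semidefinite and nonsingular, hence positive definite. So $t\in\Omega$.

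*Case 2: $A$ is nonnegative.* Equation (12) is the fixed point equation of an order-preserving map of $\prod_i[\inf g_i,\sup g_i]$. By Tarski's theorem, such a map has a greatest fixed point $x(s)$, and this point dominates every point that lies below its own image. Hence $x(s)$ and $y(s)$ are nondecreasing.

Suppose that $TM$ has spectral radius $\rho\ge1$ at a regular $x(s)$. Let $v\ge0$ be a corresponding Perron eigenvector; it vanishes wherever $t_i=0$. For small $\varepsilon>0$, the map sends $x(s)+\varepsilon v$ to $x(s)+\varepsilon\rho v$, contradicting maximality. Thus $\rho<1$. The same bound holds for all smaller gains, so $t\in\Omega$.

*Removal of the bias.* In both cases the selected branch is determined by comparing finitely many polynomials in $s$ of degree at most two. The selection therefore has a number of affine pieces that is bounded independently of $b$.

Let $b\to0$ outside the exceptional hyperplanes. There are only finitely many gain vectors, they determine the slopes of $x(s)$, and $x(s)$ is bounded. Pass to a subsequence along which the endpoints of the pieces converge in $[-\infty,\infty]$, the gain vector on each piece is constant, and the affine functions converge on each piece that does not collapse. The limit of $y$ defines a response. Since the sets $\Gamma(g_i)$ are closed, (11) holds on each limiting piece and at its finite endpoints. Q.E.D.

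**LEMMA 6.** *Suppose that all components of $A$ are composite. For any responses $g_1,\dots,g_N$, there are $x\in\mathbb R^N$ and $t\in\Omega$ such that $((Ax)_i,x_i,t_i)\in\Gamma(g_i)$ for every $i$.*

*Proof.* We first show that every composite wiring has the echo property. Let $A$ be the splice of composite wirings $B$ and $C$ that have it, and suppose without loss of generality that $o\in P$. Let $g_*$ be an echo of $C$ at $*$. Assign this response to neuron $*$ of $B$, and let $g$ be an echo of $B$ at $o$.

A point of $\Gamma(g)$ yields a state $(x_P,x_*)$ and gains $(t_P,t_*)\in\Omega(B)$, with $(B_{*P}x_P,x_*,t_*)\in\Gamma(g_*)$. This triple in turn yields $x_Q$ and $t_Q$, with $C_{*Q}x_Q=x_*$ and $\beta(t_Q)=t_*$. By (2), each neuron has the same input in $A$ as in its own piece. Lemma 2 gives $(t_P,t_Q)\in\Omega(A)$, and (7) gives the required value of $G_{oo}$. So $g$ is an echo for $A$. With Lemma 5, this proves the claim.

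Adding an isolated neuron to a composite wiring leaves it composite, since the neuron may be added to one of the basic pieces. The echo property at this new neuron proves the lemma for a composite wiring.

In general, order the components so that each receives connections only from earlier ones. Solve them in turn, absorbing the inputs already determined into translations of the responses. Q.E.D.

Write $\operatorname{sat}$ for truncation to $[-1,1]$.

**LEMMA 7.** *Let $A$ be any wiring, and let $t\in\Omega$ with $t_k=0$. There is an $\varepsilon>0$, valid also for nearby such $t$, for which the conditions*

$$|x_k|\le\varepsilon,\qquad x_i=\operatorname{sat}\big(t_i(Ax)_i\big)\quad(i\ne k)$$

*imply $x=x_k(I-TA)^{-1}e_k$, and hence $(Ax)_k=G_{kk}(t)x_k$.*

*Proof.* For small $|x_k|$, the stated vector has all coordinates in $(-1,1)$ and solves the equations. The difference $v$ of two solutions with the same $x_k$ satisfies $v=T'Av$ for some gains $0\le t'\le t$. Since $p(t')>0$, we have $v=0$. Q.E.D.

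**BSB Category Theorem.** *For a wiring $A$, the following are equivalent.*

*(i) Every replica network of $A$ has an equilibrium corner.*

*(ii) $A$ has positive feedback.*

*(iii) Every component of $A$ is composite.*

*When these conditions hold, a replica network with positive self-connections has a corner to which all nearby states in the box are sent in one iteration.*

*Proof.* The Decomposition Theorem equates (ii) and (iii).

Assume (iii). Given a replica network, apply Lemma 6 to the responses

$$g_i(s)=F\sum_{u\text{ of type }i}\operatorname{sign}(s+b_u).$$

This gives a vector $y$ such that each $y_i$ is a one-sided value of $g_i$ at $(Ay)_i$. For $u$ of type $i$, put $x_u=F\operatorname{sign}((Ay)_i+b_u)$, resolving all ties within the type toward the side used by $y_i$. The activities of type $i$ then sum to $y_i$, so

$$x_u(Wx+b)_u=x_u\big((Ay)_i+b_u\big)+W_{uu}F^2\ \ge\ W_{uu}F^2.$$

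This proves (i). If all $W_{uu}>0$, every drive points strictly outward, which proves the last assertion.

Now suppose that (ii) fails. There are $k$ and $t\in\Omega$ with $t_k=0$ and $G_{kk}(t)<0$. Take a rational $\varepsilon$ as in Lemma 7. For each positive integer $n$ such that $\varepsilon n$ is an integer, form a replica network with $F=1/n$, zero self-connections, and the following neurons.

- A type $i\ne k$ with $t_i>0$ has $n$ neurons, with biases $(2m-1-n)/(nt_i)$ for $m=1,\dots,n$.
- A type $i\ne k$ with $t_i=0$ has one neuron, with bias zero.
- Type $k$ has $\varepsilon n$ neurons with a common bias $\eta_n\in(0,1/n)$, chosen so that their drive is nonzero at every corner.

Suppose that each of these networks has an equilibrium corner, and let $y$ be its vector of total activities by type. The evenly spaced biases give

$$y_i=\operatorname{sat}\big(t_i(Ay)_i\big)+O(1/n)\qquad(i\ne k).$$

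All neurons of type $k$ have the same nonzero drive. Hence $y_k=\pm\varepsilon$ and $y_k((Ay)_k+\eta_n)>0$. A limit point of these bounded vectors satisfies the hypotheses of Lemma 7, and also $y_k(Ay)_k\ge0$. But Lemma 7 gives $y_k(Ay)_k=G_{kk}(t)\varepsilon^2<0$. So (i) fails. Q.E.D.

## STABLE EQUILIBRIA WITHOUT COPIES

Consider now the model (1) on the original $N$ neurons, with

$$W=A-D,\qquad D=\operatorname{diag}(d),\quad d\in\mathbb R^N. \tag{13}$$

The self-connections may have either sign, so a stable equilibrium need not be a corner. Let $\mu(d)$ be the largest real part of an eigenvalue of $A-D$. Say that $A$ has *real leading eigenvalues* if $\mu(d)$ is itself an eigenvalue of $A-D$ for every $d$.

One standard limit will be used. If the entries of $d$ outside a set $J$ have a common value tending to $+\infty$, then $|J|$ eigenvalues of $A-D$ tend to those of $(A-D)_{JJ}$, and the real parts of the others tend to $-\infty$. In particular, principal submatrices inherit real leading eigenvalues.

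Call $d$ *damping* if all principal minors of $D-A$ are positive. Equivalently, all $d_i>0$ and $(1/d_i)_i\in\Omega$. Let $\mathcal U_k$ be the set of $d$ such that $d_i>0$ for $i\ne k$ and

$$t\in\Omega,\quad d_k>G_{kk}(t),\qquad\text{where } t_k=0\text{ and }t_i=1/d_i\ (i\ne k).$$

This set is open and connected. By (4), it contains every damping vector, and on it

$$\det(D-A)=\big(d_k-G_{kk}(t)\big)\,p(t)\prod_{i\ne k}d_i>0. \tag{14}$$

**LEMMA 8.** *The following are equivalent.*

*(a) $A$ has real leading eigenvalues.*

*(b) $\mu\le0$ on every $\mathcal U_k$.*

*(c) $A$ has positive feedback, and $\mu(d)\le0$ for every damping $d$.*

*Proof.* Under (a), Eq. (14) prevents the continuous function $\mu$ from vanishing on $\mathcal U_k$. It is negative when all $d_i$ are large. Connectedness gives (b).

Assume (b). For (c), only positive feedback needs proof. If it fails, choose a minimal set $J$ such that $A_{JJ}$ lacks it, and set all gains outside $J$ to zero. For some $k\in J$, the entry $G_{kk}$ is negative at a point of $\Omega$ with $t_k=0$. Since $G_{kk}(0)=0$, Eq. (5) shows that $G_{kj}G_{jk}<0$ for some $j\in J\setminus\{k\}$ at some point of $\Omega$ with $t_k=0$. By continuity, the gains on $J\setminus\{k\}$ may be taken positive.

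The submatrix on $J\setminus\{k\}$ has positive feedback. By Lemma 1(a), we can raise $t_j$ within $\Omega$ so that $\lambda\to\infty$ in (4). Then $G_{kk}\to-\infty$, while the numbers $d_i=1/t_i$ for $i\in J\setminus\{k\}$ stay bounded. We can therefore choose

$$G_{kk}(t)<d_k<-\sum_{i\in J\setminus\{k\}}d_i.$$

The matrix $(A-D)_{JJ}$ has positive trace, so it has an eigenvalue with positive real part. Giving the remaining $d_i$ a large common value produces a point of $\mathcal U_k$ with $\mu>0$. This contradicts (b).

Finally, assume (c) and fix $d$. The numbers $\nu$ for which $d+\nu\mathbf1$ is damping form a half-line $(\nu_0,\infty)$, and (c) gives $\mu(d)\le\nu_0$. At $\nu_0$, a principal minor of $D+\nu_0I-A$ vanishes, say the one on $J$. For $\nu>\nu_0$, monotonicity of $p$ gives

$$0<\det(D+\nu I-A)\le\det\big[(D+\nu I-A)_{JJ}\big]\prod_{i\notin J}(d_i+\nu).$$

Letting $\nu\downarrow\nu_0$ shows that $\nu_0$ is an eigenvalue of $A-D$. Hence $\mu(d)=\nu_0$, which proves (a). Q.E.D.

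**BSB Stable Equilibrium Theorem.** *Consider the model defined by (1) and (13).*

*(i) Suppose that $A$ has real leading eigenvalues. Then its components are composite. For all biases and limits, and for almost every $d$, the model has an equilibrium that is asymptotically stable for all sufficiently small $\gamma$.*

*(ii) Suppose that $A$ does not have real leading eigenvalues. Then there are limits $F_i$ and a nonempty open set of vectors $d$ for which, with $b=0$, the origin is the only equilibrium and is unstable for every $\gamma>0$.*

*Proof.* In case (i), the components are composite by Lemma 8 and the Decomposition Theorem. Apply Lemma 6 with

$$g_i(s)=\begin{cases}F_i\operatorname{sat}\big((s+b_i)/(d_iF_i)\big),&d_i>0,\\ F_i\operatorname{sign}(s+b_i),&d_i\le0.\end{cases}$$

The resulting $x$ is an equilibrium. Let $J$ be its set of unsaturated neurons. On $J$ we have $t_i=1/d_i>0$, so all principal minors of $(D-A)_{JJ}$ are positive. Thus $W_{JJ}$ has no real eigenvalue $\ge0$. Since $A_{JJ}$ has real leading eigenvalues, all eigenvalues of $W_{JJ}$ have negative real part. (If $J$ is empty, there is nothing to check.)

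Once $J$ and the signs of the saturated neurons are specified, $x$ is determined by $d_J$. For $i\notin J$, the drive $(Ax)_i+b_i-d_ix_i$ then vanishes for only one value of $d_i$. There are finitely many choices of $J$ and signs. Outside a null set of $d$, all saturated neurons therefore have strictly outward drive.

Near $x$, those neurons return to their limits in one iteration and remain there. Deviations in the other coordinates are then multiplied at each iteration by $I+\gamma W_{JJ}$, which has spectral radius less than one for small $\gamma$. This proves (i).

In case (ii), Lemma 8 gives $d\in\mathcal U_k$ with $\mu(d)>0$. Take $F_i=1$ for $i\ne k$, and take $F_k=\varepsilon$ from Lemma 7. By that lemma, the drive on neuron $k$ at any equilibrium is $(G_{kk}(t)-d_k)x_k$. This points strictly inward unless $x_k=0$. Hence $x_k=0$ and $x=0$. The origin is unstable because $I+\gamma W$ has an eigenvalue with real part greater than one. The same limits serve for all nearby $d$. Q.E.D.

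## INTERPRETATION AND EXAMPLES

Basic wirings have real leading eigenvalues, by the spectral theorem and the Perron–Frobenius theorem. For irreducible wirings, the results above give

$$\text{basic}\ \Longrightarrow\ \text{real leading eigenvalues}\ \Longrightarrow\ \text{composite}.$$

By Lemma 4, the three conditions coincide when there is no split. Symmetry and balance can thus be combined within a component only where two groups of neurons exchange a single signal in each direction. When splits are present, neither implication can be reversed.

**Proposition 1.** *The splice of a symmetric wiring and a nonnegative wiring, such as (3), has real leading eigenvalues. Some irreducible composite wiring on 20 neurons does not.*

*Proof.* Let $B$ be symmetric and $C$ nonnegative. Take a damping $d$ and a complex $z$ with $\operatorname{Re}z\ge0$, and put

$$\hat\alpha(z)=B_{*P}(zI+D_P-B_{PP})^{-1}B_{P*},\qquad \hat\beta(z)=C_{*Q}(zI+D_Q-C_{QQ})^{-1}C_{Q*}.$$

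The matrix $D_P-B_{PP}$ is positive definite, so the first inverse exists and $|\hat\alpha(z)|\le\hat\alpha(0)$. The nonnegative matrix $D_Q^{-1}C_{QQ}$ has spectral radius less than one. Its geometric series shows that the second inverse exists and that $|\hat\beta(z)|\le\hat\beta(0)$. Equation (6) gives $\hat\alpha(0)\hat\beta(0)<1$, and the same factorization then gives $\det(zI+D-A)\ne0$. Lemmas 2 and 8 prove the first assertion.

For the second, start with four neurons that inhibit one another with weight $-1$. This symmetric wiring has eigenvalues $1,1,1,-3$. Splice each neuron with a directed six-cycle of unit weights, thereby replacing it with a chain of five neurons. The eigenvalues of the resulting wiring are the fifth roots of $1$ and of $-3$. The largest real eigenvalue is $1$, whereas the largest real part is $3^{1/5}\cos(\pi/5)>1.007$. Q.E.D.

The chains in this example act as delays, which are known to destabilize symmetric inhibitory networks (Marcus & Westervelt, 1989). They cannot remove all equilibrium corners when the self-connections are nonnegative, but they can destabilize an unsaturated equilibrium.

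## SOME COMMENTS REGARDING GAMES

An equilibrium corner is a state in which no neuron has reason to change its choice. The same classification therefore answers an existence question for games on networks. It shows exactly how far the two standard sufficient conditions, a potential function and strategic complementarity, can be extended when interactions are bilinear.

**Proposition 2.** *Given a wiring $A$, let player $i$ choose $x_i$ from a nonempty compact set $K_i\subset\mathbb R$ and receive $x_i(Ax)_i+\varphi_i(x_i)$, where $\varphi_i$ is continuous. Every such game has a pure Nash equilibrium if and only if all components of $A$ are composite.*

*Proof.* Suppose that the components are composite. If $K_i$ is finite, the largest maximizer of $s\xi+\varphi_i(\xi)$ over $\xi\in K_i$ is a nondecreasing step function of $s$. Both of its one-sided values are best replies, so Lemma 6 gives an equilibrium. For compact sets, take equilibria on increasingly dense finite subsets and pass to a convergent subsequence.

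Otherwise, choose $k$ and $t\in\Omega$ with $t_k=0$ and $G_{kk}(t)<0$, and take $\varepsilon$ from Lemma 7. Let $K_k=\{-\varepsilon,\varepsilon\}$ and $\varphi_k=0$. For $i\ne k$, let $K_i=[-1,1]$ and $\varphi_i(\xi)=-\xi^2/(2t_i)$ if $t_i>0$, and let $K_i=\{0\}$ otherwise. Whenever the other players use best replies, Lemma 7 shows that player $k$ receives $G_{kk}(t)\varepsilon^2<0$. That player gains by changing sign. Q.E.D.

## REFERENCES

Al Ahmadieh, A., & Vinzant, C. (2022). *Determinantal representations and the image of the principal minor map*. arXiv:2205.05267.

Anderson, J. A., Silverstein, J. W., Ritz, S. A., & Jones, R. S. (1977). Distinctive features, categorical perception, and probability learning: Some applications of a neural model. *Psychological Review*, **84**, 413–451.

Carlson, D. (1967). Weakly sign-symmetric matrices and some determinantal inequalities. *Colloquium Mathematicum*, **17**, 123–129.

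Cohen, M. A., & Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Transactions on Systems, Man, and Cybernetics*, **SMC-13**, 815–826.

Cunningham, W. H. (1982). Decomposition of directed graphs. *SIAM Journal on Algebraic and Discrete Methods*, **3**, 214–228.

Dubey, P., Haimanko, O., & Zapechelnyuk, A. (2006). Strategic complements and substitutes, and potential games. *Games and Economic Behavior*, **54**, 77–94.

Golden, R. M. (1986). The "Brain-State-in-a-Box" neural model is a gradient descent algorithm. *Journal of Mathematical Psychology*, **30**, 73–80.

Greenberg, H. J. (1988). Equilibria of the brain-state-in-a-box (BSB) neural model. *Neural Networks*, **1**, 323–324.

Hirsch, M. W. (1989). Convergent activation dynamics in continuous time networks. *Neural Networks*, **2**, 331–349.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences, USA*, **79**, 2554–2558.

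Hui, S., & Żak, S. H. (1992). Dynamical analysis of the brain-state-in-a-box (BSB) neural models. *IEEE Transactions on Neural Networks*, **3**, 86–94.

Kukushkin, N. S. (1998). *Systems of decreasing reactions and their fixed points*. Working paper, Institute of Mathematical Economics, Bielefeld University.

Kukushkin, N. S. (2005). *Strategic supplements in games with polylinear interactions*. Working paper, Russian Academy of Sciences.

Loewy, R. (1986). Principal minors and diagonal similarity of matrices. *Linear Algebra and Its Applications*, **78**, 23–64.

Marcus, C. M., & Westervelt, R. M. (1989). Stability of analog neural networks with delay. *Physical Review A*, **39**, 347–359.

Richard, A. (2010). Negative circuits and sustained oscillations in asynchronous automata networks. *Advances in Applied Mathematics*, **44**, 378–392.

Samuelson, P. A. (1960). An extension of the LeChatelier principle. *Econometrica*, **28**, 368–379.

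Sontag, E. D. (2006). *Monotone and near-monotone network structure (Part I)*. arXiv:q-bio/0612032.

Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, **5**, 285–309.
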